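# Counting Cost–Credibility Trade-offs in Social Swarming Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm director who requests corroborating reports from $N$ reporters in $R$ formats must trade cost against credibility. We ask how many different optimal trade-offs she has. A degenerate swarm offers $\Theta(N^R)$. For a randomly placed swarm and fixed $R$, the answer depends on the arithmetic of the format costs. When every format is in use, the number is $N^{2-2/(R+1)+o(1)}$ for almost every cost vector. For all cost vectors outside finitely many hyperplanes it is $O(N^{2-2^{1-R}})$, and this order is attained. The same two exponents hold for the classical random knapsack problem with $R$ distinct weights, with no exceptional hyperplanes, improving the quadratic bound from smoothed analysis. The main tool is a sharp bound on the number of lattice points on a Hölder curve that is monotone in one direction.

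## I. Introduction

In a social swarming application, a director hears of an event and asks nearby smartphone users to confirm it by text, audio or video. Liu, Terlecky, Bar-Noy, Govindan and Neely [1] introduced this *corroboration pull* problem. In their model, the credibility of a report depends on its format and on the reporter's distance from the event, while its cost depends on the format alone. Their problem MaxCred maximizes credibility under a budget, and MinCost minimizes cost under a credibility target.

Both problems require the director to name a number first. As credibility is subjective, she might prefer to see every sensible choice: each pair of cost and credibility that cannot be improved in one respect without losing in the other. We call this list the *frontier*. How long is it?

The min-cost flow algorithms of [1] enumerate *report vectors*, which record how many reporters use each format. There are $\binom{N+R}{R}$ of them. All can lie on the frontier: put every reporter at the same distance, and let the costs equal the credibilities and be rationally independent. Real reporters are scattered, however, and we show that this changes the answer.

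We make three contributions. **1)** For a scattered swarm and all costs outside finitely many hyperplanes, the frontier has $O(N^{2-2^{1-R}})$ points, and this is tight (Section III). **2)** For typical costs the exponent is exactly $2-2/(R+1)$, provided every format is in use. For algebraic costs, $R$ is replaced by the dimension of their span over $\mathbb Q$ (Section IV). **3)** These results carry over to random knapsack instances with $R$ distinct weights. To our knowledge, the best earlier bound there for real weights and $R\ge2$ was the general $O(N^2)$ of Beier, Röglin, Rösner and Vöcking [3] (Section IV-C).

## II. Terminology, Model, and Frontier Formulation

Reporter $i$ is at distance $d_i\in I=[h_0,D]$ from the event, where $0<h_0<D$. As in [1], a report in format $j\in\{1,\dots,R\}$ has cost $e_j>0$ and credibility
$$g_j(d)=\gamma_j d^{-\delta_j}.$$
The $\gamma_j$ are positive, and the $\delta_j$ are positive and distinct. We exclude distances below $h_0$, where the model of [1] makes reporters indistinguishable. Silence is option $0$, with $g_0=0$ and $e_0=0$. Each reporter takes one option, and costs and credibilities add. We write $P(e)$ for the number of points on the frontier. It is also the number of distinct values of MaxCred as the budget varies, and it is unchanged by scaling $e$.

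Let $L=\log N$ and fix a constant $K$. The swarm is *well spread* if every interval $J\subseteq I$ satisfies
$$N|J|/K-KL\ \le\ \#\{i:d_i\in J\}\ \le\ K(N|J|+L).\tag{1}$$
**We assume throughout that the swarm is well spread and that $N$ is large.** The letters $c,C$ denote positive constants that may change from line to line. They depend on the formats, $I$ and $K$, and on the costs unless we say otherwise.

Random swarms satisfy (1). Suppose the $d_i$ are independent with densities bounded above and away from zero on $I$, as for uniform positions in an annulus. Cut $I$ into equal cells whose length is about a large constant times $L/N$. Chernoff's bound in each cell gives (1), for a suitable $K$, with probability at least $1-N^{-R}$. Since $P(e)\le(N+1)^R$, all our bounds on $P(e)$ also hold in expectation.

A *fractional assignment* treats each reporter as a unit mass, splits it into pieces, and gives each piece an option. Its report vector lies in
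$$\Sigma=\{\alpha\in\mathbb R^R_{\ge0}:\textstyle\sum_j\alpha_j\le N\}.$$
Let $F(\alpha)$ be the largest credibility of a fractional assignment with report vector $\alpha$. The function $F$ is concave and piecewise linear. By integrality of min-cost flow, it is attained by an ordinary assignment when $\alpha$ is integral. The frontier therefore consists of the undominated pairs $(e\cdot\alpha,F(\alpha))$ with $\alpha\in\Sigma\cap\mathbb Z^R$.

For a budget $B\ge0$ and a price $\lambda\ge0$, define
$$G(B)=\max\{F(\alpha):\alpha\in\Sigma,\ e\cdot\alpha\le B\},\qquad H(\lambda)=\sum_i\max_{0\le j\le R}\,[g_j(d_i)-\lambda e_j].$$
Linear programming duality gives $G(B)=\min_{\lambda\ge0}[H(\lambda)+\lambda B]$. We call a minimizer a *dual price* for $B$. The *regret* of $\alpha$ at $\lambda$ is
$$\rho_\lambda(\alpha)=H(\lambda)+\lambda\,e\cdot\alpha-F(\alpha)\ \ge 0.$$
It is the total amount by which the pieces of an optimal assignment for $\alpha$ fall short of their best value of $g_j-\lambda e_j$.

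We need two conditions on costs. For the first, put $g_{jk}=g_k-g_j$ for $j\ne k$. Its derivative has at most one zero $d_{jk}$ in $(0,\infty)$, and this zero is simple. If it lies in $I$, we call $\{j,k\}$ a *turning pair*. There $\delta_jg_j=\delta_kg_k$, so $g_{jk}(d_{jk})\ne0$. The vector $e$ is **non-resonant** if the numbers
$$\nu_{jk}=(e_k-e_j)/g_{jk}(d_{jk}),$$
one for each turning pair, are distinct and nonzero. This excludes only finitely many hyperplanes. It excludes nothing if the swarm lies beyond all the radii $d_{jk}$.

The second condition, needed only for lower bounds, says that every format is in use. A price vector $p\in\mathbb R^R$, with $p_0=0$, is *$\kappa$-full* if each option $j\in\{0,\dots,R\}$ maximizes $g_j(d)-p_j$ by a margin of at least $\kappa$ at some $d\in I$. The vector $e$ is **full** if $\lambda e$ is $\kappa$-full for some $\lambda,\kappa>0$. Both conditions are open and invariant under scaling.

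## III. The Worst-Case Cost Problem

In this section we bound the frontier for arbitrary costs, which may be chosen after the swarm is seen. We first show that the frontier splits into a bounded number of Hölder curves. We then count the lattice points on such a curve, and finally construct costs that attain the bound.

### A. Curvature from the Credibility Function

If two assignments disagree on many scattered reporters, sorting those reporters gives something much better than their average. This argument weakens near a turning radius. Non-resonance confines the weakness to a single direction, and movement in that direction shows up in the cost.

**Lemma 1.** *Let $e$ be non-resonant, $\alpha,\beta\in\Sigma$ and $\lambda\ge0$. Put*
$$\Gamma=F\Big(\frac{\alpha+\beta}2\Big)-\frac{F(\alpha)+F(\beta)}2,\qquad \rho=\rho_\lambda(\alpha)+\rho_\lambda(\beta).$$
*Then*
$$|\beta-\alpha|\le C\big(\sqrt{N\Gamma}+L+\rho+|e\cdot(\beta-\alpha)|\big).$$
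*The constant is independent of $\lambda$ and uniform over compact sets of non-resonant $e$. It is independent of $e$ if there is no turning pair.*

*Proof.* Take optimal assignments for $\alpha$ and $\beta$ on a common set of pieces. Let $S_{jk}$ consist of the pieces with option $j$ in the first and $k\ne j$ in the second, and let $n_{jk}$ be its mass. Writing $\mathbf 1_j$ for the unit vectors, with $\mathbf 1_0=0$, we have $\beta-\alpha=\sum n_{jk}(\mathbf 1_k-\mathbf 1_j)$.

Split each $S_{jk}$ into halves at a median $m_{jk}$ of $g_{jk}$. Give option $k$ to the upper half and $j$ to the lower half, and leave all other pieces unchanged. The new assignment has report vector $(\alpha+\beta)/2$. Its credibility exceeds the average of the original two by $\frac12\sum\int_{S_{jk}}|g_{jk}-m_{jk}|$. Hence
$$\int_{S_{jk}}|g_{jk}-m_{jk}|\le2\Gamma.\tag{2}$$

Fix a small $\eta>0$. Call a piece of $S_{jk}$ *flat* if $\{j,k\}$ is a turning pair and its distance is within $\eta$ of $d_{jk}$. Call it *steep* otherwise.

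The steep distances form at most two intervals, on which $|g_{jk}'|\ge c$. By (1), the steep mass with $|g_{jk}-m_{jk}|\le s$ is at most $C(Ns+L)$. By (2), the remaining steep mass is at most $2\Gamma/s$. Optimizing over $s>0$ bounds the steep mass by $C(\sqrt{N\Gamma}+L)$.

A piece of $S_{jk}$ at distance $d$ contributes at least $|g_{jk}(d)-\lambda(e_k-e_j)|$ per unit mass to $\rho$. At $d=d_{jk}$ this equals $|g_{jk}(d_{jk})|\,|1-\lambda\nu_{jk}|$. The $\nu_{jk}$ are distinct, so there is $c_0>0$ such that, for every $\lambda$, this quantity is at least $2c_0$ for all turning pairs except at most one. Choose $\eta$ so that $g_{jk}$ varies by at most $c_0$ within $\eta$ of $d_{jk}$. The flat mass of the non-exceptional pairs is then at most $\rho/c_0$.

If there is no exceptional pair, we are done. If $\{j,k\}$ is exceptional, then
$$\beta-\alpha=n(\mathbf 1_k-\mathbf 1_j)+v,\qquad |v|\le C(\sqrt{N\Gamma}+L+\rho)$$
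for some real $n$. Taking the inner product with $e$ gives $|n|\,|e_k-e_j|\le|e\cdot(\beta-\alpha)|+C|v|$. Since $\nu_{jk}\ne0$, we have $e_k\neq e_j$, and the lemma follows. ∎

Choose one integral report vector for each frontier point, and sort these vectors into the $2^R$ residue classes modulo 2. Let $\alpha^1,\dots,\alpha^M$ be one class, in increasing order of cost. For $a<b$, put
$$\Delta F=F(\alpha^b)-F(\alpha^a),\qquad \Delta E=e\cdot(\alpha^b-\alpha^a).$$
Both lie in $(0,CN]$.

The midpoint of $\alpha^a$ and $\alpha^b$ is integral and cheaper than $\alpha^b$, so it is less credible. Thus $\Gamma\le\Delta F/2$.

Next let $\lambda$ be a dual price for $B=e\cdot\alpha^b$. Rounding down the coordinates of a fractional optimum silences mass less than $R$, so $F(\alpha^b)\ge G(B)-C$. Therefore $\rho_\lambda(\alpha^b)\le C$ and $\rho_\lambda(\alpha^a)\le C+\Delta F$. Lemma 1 now gives
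$$|\alpha^b-\alpha^a|^2\le C\,(N\Delta F+N\Delta E+L^2).\tag{3}$$

### B. Lattice Points on a Monotone Hölder Curve

Inequality (3) says that the report vector moves at most as the square root of a suitable time. It also moves monotonically in the direction $e$. The next lemma combines these facts.

Recall that the $i$th *successive minimum* $\mu_i$ of a lattice, for a given norm, is the least radius of a ball about the origin containing $i$ independent lattice vectors. Minkowski's second theorem [5, Ch. VIII] states that, in rank $k$,
$$\frac{2^k}{k!}\le\frac{\mu_1\cdots\mu_k\cdot\mathrm{vol}(\text{unit ball})}{\text{covolume}}\le2^k.$$

**Lemma 2.** *Let $\Lambda$ be a lattice of rank $k$, with successive minima $\mu_1\le\dots\le\mu_k$ for a Euclidean norm $\|\cdot\|$. Let $z_1,\dots,z_M$ lie in a translate of $\Lambda$, and let $\ell$ be linear with $\ell(z_1)<\dots<\ell(z_M)$. Suppose there are times $0\le\tau_1\le\dots\le\tau_M\le1$ with $\|z_b-z_a\|^2\le\tau_b-\tau_a$ for all $a<b$. Then*
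$$M\le C_kW,\qquad W=\prod_{i=1}^k\max(1,1/\mu_i)^{w_i},\qquad w_i=2^{1-i},$$
*where $C_k$ depends only on $k$.*

*Proof.* We use induction on $k$, with $C_k$ increasing in $k$. The cases $k=0$ and $M=1$ are trivial. Translate and scale so that $z_1=0$ and $\ell(z_M)=1$. Since $\|z_M\|\le1$, the dual norm of $\ell$ on the span of $\Lambda$ satisfies $\|\ell\|_*\ge1$.

*Case 1: $\mu_k>1$.* Every $z_a$ lies in the intersection of $\Lambda$ with the span of its vectors of norm at most 1. This lattice has smaller rank, and its successive minima are exactly those $\mu_i$ that are at most 1. Hence $M\le C_{k-1}W$.

*Case 2: $\mu_k\le1$.* For real $m\ge1$, define a new Euclidean norm by
$$\|v\|_m^2=m\|v\|^2+m^2\ell(v)^2.$$
Let $\mu_i(m)$ and $W_m$ be the corresponding quantities. Each $\mu_i(m)$ is continuous in $m$ and at least $\sqrt m\,\mu_i$.

Split the sequence into at most $3m$ runs according to the integer part of $m(\tau_a+\ell(z_a))$. For $a<b$ in one run, we have $0<m\,\ell(z_b-z_a)\le1$, so
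$$\|z_b-z_a\|_m^2\le m(\tau_b-\tau_a)+m\,\ell(z_b-z_a).$$
Each run therefore satisfies the hypotheses for the new norm, with the fractional parts of $m(\tau_a+\ell(z_a))$ as times. If $\mu_k(m)>1$, Case 1 gives $M\le3mC_{k-1}W_m$. It suffices to find such an $m$ with $W_m=O_k(W/m)$.

If $\mu_k(1)\ge2$, take $m=1$. Otherwise choose $m$ with $\mu_k(m)=2$, and write $\mu_i(m)=\sqrt m\,\xi_i\mu_i$ with $\xi_i\ge1$. The change of norm multiplies the covolume by
$$m^{k/2}(1+m\|\ell\|_*^2)^{1/2}\ge m^{(k+1)/2}.$$
Minkowski's theorem gives $\prod\xi_i\ge\sqrt m/k!$. Since all $\mu_i(m)\le2$ and all $w_i\ge w_k$,
$$W_m\le\prod_i\big(2/\mu_i(m)\big)^{w_i}\le4W\,m^{-\frac12\sum_iw_i}\,(\sqrt m/k!)^{-w_k}\le\frac{4\,k!\,W}{m}.$$
The last step uses $\sum_iw_i+w_k=2$. ∎

In particular, for points of $\mathbb Z^R$ with the usual norm and times in $[0,Q]$, where $Q\ge1$, rescaling gives
$$M\le C_R\,Q^{1-2^{-R}}.\tag{4}$$

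### C. The Upper Bound

**Theorem 1.** *If $e$ is non-resonant, then $P(e)=O(N^{2-2^{1-R}})$. The bound is uniform over compact sets of non-resonant vectors, and over all cost vectors if there is no turning pair.*

*Proof.* Consider one residue class. By (3), the times $\tau_a=C(NF(\alpha^a)+N\,e\cdot\alpha^a+L^2a)$ satisfy $|\alpha^b-\alpha^a|^2\le\tau_b-\tau_a$. Applying (4) with $\ell(v)=e\cdot v$ gives
$$M\le C(N^2+L^2M)^{1-2^{-R}}.$$
If $L^2M\ge N^2$, this bounds $M$ by a power of $L$, a contradiction for large $N$. So $L^2M<N^2$ and $M=O(N^{2-2^{1-R}})$. Sum over the $2^R$ classes. When there is no turning pair, first scale $e$ so that $\max_je_j=1$. No constant then depends on $e$. ∎

For resonant costs we obtain only a weaker bound. The set $\{d\in I:|g_{jk}(d)-m_{jk}|\le s\}$ always consists of at most two intervals of length $O(\sqrt s)$. So (1) and (2) give $n_{jk}\le C(N\sqrt s+L)+2\Gamma/s$. Optimizing over $s$, we may replace (3) by
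$$|\alpha^b-\alpha^a|^2\le|\alpha^b-\alpha^a|^3\le C(N^2\Delta F+L^3).$$
The same proof then gives $P(e)=O(N^{3(1-2^{-R})})$ for every $e$.

### D. A Matching Lower Bound

Lower bounds require the reverse of Lemma 1: the function $F$ must not bend too sharply. Say that $p$ *supports* $\alpha$ if $\alpha$ maximizes $F(\beta)-p\cdot\beta$ over $\Sigma$. Every point of $\Sigma$ is supported by some $p$. In an optimal assignment for that point, every piece maximizes $g_j(d)-p_j$.

**Lemma 3.** *For each $\kappa>0$ there are $c,C$ with the following property. Suppose a $\kappa$-full vector $p$ supports $\alpha$, and $|\beta-\alpha|\le cN$. Then $\beta\in\Sigma$, every $q$ supporting $\beta$ satisfies $|q-p|\le C(|\beta-\alpha|+L)/N$, and*
$$F(\beta)\ge F(\alpha)+p\cdot(\beta-\alpha)-C(|\beta-\alpha|+L)^2/N.$$

*Proof.* At prices $p$, each option, including silence, is uniquely best on an interval of constant length. By (1), each has mass $\Omega(N)$. So $\beta\in\Sigma$ if $c$ is small.

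Suppose $x=\max_j|q_j-p_j|>0$. Sort the $R+1$ numbers $q_j-p_j$, one of which is zero. Some consecutive gap is at least $x/R$. It divides the options into a lower set $A^-$ and an upper set $A^+$. Put
$$\psi(d)=\max_{j\in A^+}[g_j(d)-p_j]-\max_{j\in A^-}[g_j(d)-p_j].$$
At prices $p$, only reporters with $\psi\le0$ use $A^-$. At prices $q$, all reporters with $\psi<x/R$ do.

The function $\psi$ has a bounded Lipschitz constant, and by fullness its range contains $[-\kappa,\kappa]$. So $0<\psi<x/R$ on an interval of length $\Omega(\min(x/R,\kappa))$. Comparing the masses of $A^-$ under $\alpha$ and $\beta$ by means of (1) gives
$$N\min(x/R,\kappa)\le C(|\beta-\alpha|+L).$$
For small $c$ the minimum cannot be $\kappa$, which proves the bound on $q-p$. The last claim follows from $F(\beta)\ge F(\alpha)+q\cdot(\beta-\alpha)$. ∎

**Lemma 4.** *If $e$ is full, there are constants $\kappa>0$ and $0<\lambda_-<\lambda_+$, and an open interval of budgets of length $\Omega(N)$, called the window, with the following properties. On the window, the slopes of $G$ lie in $[\lambda_-,\lambda_+]$. For $B$ in the window, a fractional optimum $a(B)$ costs exactly $B$ and is supported by a $2\kappa$-full vector $\lambda e$, where $\lambda\in[\lambda_-,\lambda_+]$ is a dual price for $B$.*

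*Proof.* Choose $\kappa$ and $\lambda_\pm$ so that $\lambda e$ is $2\kappa$-full for all $\lambda\in[\lambda_-,\lambda_+]$. Let $B_0$ and $B_1$ be the total costs when each reporter takes a best option at prices $\lambda_+e$ and $\lambda_-e$, respectively. No reporter spends more at the higher price.

By fullness, the Lipschitz function $\max_{j\ge1}g_j(d)/e_j$ takes values below $\lambda_-$ and above $\lambda_+$. By (1), $\Omega(N)$ reporters are therefore silent at $\lambda_+$ and active at $\lambda_-$. Hence $B_1-B_0=\Omega(N)$.

The concave function $G$ has supergradient $\lambda_+$ at $B_0$ and $\lambda_-$ at $B_1$. All its supergradients on $(B_0,B_1)$, including the dual prices, lie between these values. Complementary slackness gives the remaining claims. ∎

**Theorem 2.** *Let $U$ be a sufficiently small closed ball around a full, non-resonant cost vector. Then*
$$\max_{e\in U}P(e)=\Theta(N^{2-2^{1-R}}).$$
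*The lower bound is attained by costs that depend on $N$ but not on the reporters' positions.*

*Proof.* Take $U$ so small that all its members are full and non-resonant. Theorem 1 gives the upper bound.

Scale a rational interior point of $U$ to a primitive integer vector $u_1$, and extend it to a basis $u_1,\dots,u_R$ of $\mathbb Z^R$. Use the coordinates $y_k=u_k\cdot\alpha$, so that $y$ is integral exactly when $\alpha$ is. The costs
$$e=u_1+N^{-2}u_2+\dots+N^{-2(R-1)}u_R$$
order the integral report vectors lexicographically by $y$. For large $N$, a multiple of $e$ lies in $U$. In the rest of the proof, $G$, regret and the window refer to the fixed cost vector $u_1$.

Let $\Phi_k(y_1,\dots,y_k)$ be the maximum of $F$ over the points of $\Sigma$ with these first $k$ coordinates, or $-\infty$ if there are none. It is concave. Put
$$T_k=\max_{i\le k}\Phi_i(y_1,\dots,y_{i-1},y_i-1),\qquad t_k=N^{2^{1-k}}.$$
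Call an integer prefix $(y_1,\dots,y_k)$ *good* if $y_1-1$ and $y_1$ lie in the window and
$$\Phi_k-T_k\ge c_kt_k/N.$$
The constants $c_k>0$ are chosen below.

A good prefix $y$ of length $R$ gives a frontier point. Indeed, for each $k$,
$$\Phi_k(y_1,\dots,y_k)\ge\Phi_R(y)>\Phi_k(y_1,\dots,y_k-1).$$
By concavity, lowering the last argument further cannot increase the right side. So every lexicographically smaller integer vector is less credible than $y$.

By Lemma 4, there are $\Omega(t_1)$ good prefixes of length 1, with $c_1=\lambda_-$. We show that each good prefix of length $k<R$ has $\Omega(t_{k+1})$ good extensions. This suffices, because $t_1\cdots t_R=N^{2-2^{1-R}}$.

Fix the prefix, and let $\lambda$ be a dual price for the budget $y_1$. Call a point $\beta$ of the slice $\{\beta\in\Sigma:u_1\cdot\beta=y_1\}$ *near-optimal* if $F(\beta)\ge G(y_1-1)$. Its regret at $\lambda$ is then at most $\lambda_+$. Suppose $\alpha$ maximizes $F$ on a convex subset of the slice that contains a near-optimal $\beta$. Then $\alpha$ is near-optimal and $\Gamma\le(F(\alpha)-F(\beta))/2$, so Lemma 1 gives
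$$|\beta-\alpha|\le C\big(\sqrt{N(F(\alpha)-F(\beta))}+L\big).\tag{5}$$

Now let $\alpha$ attain $\Phi_k$. It is near-optimal, so (5) on the whole slice gives $|\alpha-a(y_1)|=O(\sqrt N)$. By linear programming duality, $\alpha$ is supported by some $p\in\mathrm{span}(u_1,\dots,u_k)$. Lemma 3 at $a(y_1)$ gives $|p-\lambda u_1|=O(N^{-1/2})$. Hence $p$ is $\kappa$-full.

Define
$$h(s)=\Phi_k-\Phi_{k+1}(y_1,\dots,y_k,\ u_{k+1}\cdot\alpha-s).$$
This function is convex and $h(0)=0$. Take $s\in[\zeta t_{k+1},2\zeta t_{k+1}]$ for a small constant $\zeta>0$, and note that $L=o(s)$. Changing only the $(k+1)$st coordinate of $\alpha$ leaves $p\cdot\alpha$ unchanged. Since $t_{k+1}^2=t_k$, Lemma 3 at $\alpha$ gives, for small $\zeta$,
$$h(s)\le Cs^2/N\le c_kt_k/(2N).$$
Thus $\Phi_{k+1}\ge T_k+c_kt_k/(2N)$.

In particular, a point attaining $\Phi_{k+1}$ is near-optimal. Its distance from $\alpha$ is $\Omega(s)$, so (5) gives $h(s)\ge cs^2/N$. By convexity,
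$$h(s+1)-h(s)\ge h(s)/s\ge c\zeta t_{k+1}/N.$$
Put $c_{k+1}=\min(c_k/2,c\zeta)$. The extension by $y_{k+1}=u_{k+1}\cdot\alpha-s$ is then good whenever this number is an integer. That happens for $\Omega(t_{k+1})$ values of $s$. ∎

## IV. The Typical-Cost Problem

The costs in Theorem 2 are extremely close to rational ones. We now consider fixed costs that admit no unusually good rational approximation.

### A. The Arithmetic of a Cost Vector

Let $r$ be the dimension of the span of $e_1,\dots,e_R$ over $\mathbb Q$, called the *rank* of $e$. The group $\{e\cdot v:v\in\mathbb Z^R\}$ has a basis $\theta=(\theta_1,\dots,\theta_r)$. Consider the condition
$$|\theta\cdot w|\ge c\,|w|^{-(r-1)-\varepsilon}\quad\text{for all nonzero }w\in\mathbb Z^r.\tag{6}$$
We call $e$ *Diophantine* if (6) holds for every $\varepsilon>0$, with $c$ depending on $\varepsilon$. We call it *badly approximable* if (6) holds with $\varepsilon=0$.

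Almost every $e$ is Diophantine of rank $R$, by the Borel–Cantelli lemma. Schmidt's theorem [6] states that (6) holds for every $\varepsilon>0$ when the $\theta_i$ are real algebraic and rationally independent. So every algebraic $e$ is Diophantine. Rational vectors are badly approximable of rank 1. The vector $e_j=2^{j/R}$ is badly approximable of rank $R$, because a nonzero algebraic integer has norm at least 1 in absolute value.

### B. The Exact Exponent

**Theorem 3.** *Let $e$ be full, non-resonant and Diophantine of rank $r$. Then*
$$P(e)=N^{2-2/(r+1)+o(1)}.$$
*If $e$ is also badly approximable, then $P(e)=\Theta(N^{2-2/(r+1)})$. The upper bounds do not need fullness, and the lower bounds do not need non-resonance.*

*Proof.* Assume (6) with some $\varepsilon\in[0,1]$, and put $s=r-1+\varepsilon$.

*Upper bound.* Consider a residue class with $M\ge2$, and its steps $v=\alpha^{a+1}-\alpha^a$. The positive numbers $e\cdot v$ sum to $O(N)$. By (3) and Theorem 1, the numbers $|v|^2$ sum to $O(N^2+L^2M)=O(N^2)$. By Markov's inequality, some step satisfies both
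$$0<e\cdot v\le CN/M\qquad\text{and}\qquad|v|^2\le CN^2/M.$$
We can write $e\cdot v=\theta\cdot w$ with $w\in\mathbb Z^r\setminus\{0\}$ and $|w|\le C|v|$. So (6) gives $N/M\ge c(M/N^2)^{s/2}$, that is,
$$M\le CN^{2-2/(s+2)}.$$

*Lower bound.* Put $t=N^{1/(r+1)}$ and
$$\mathcal B=\{w\in\mathbb R^r:|w|\le t,\ |\theta\cdot w|\le t^{1-r}\}.$$
This body has volume at least $c$. By (6), the first minimum of $\mathbb Z^r$ with respect to $\mathcal B$ is at least $ct^{-\varepsilon}$. By Minkowski's theorem, the last minimum is at most $Ct^{(r-1)\varepsilon}$. Round coordinates with respect to $r$ independent vectors attaining the minima. This shows that every translate of $\sigma\mathcal B$ contains an integer point, where $\sigma=Ct^{(r-1)\varepsilon}\ge1$.

Let $B$ be in the window, let $a=a(B)$, and let $\lfloor a\rfloor$ be its coordinatewise floor. Put $x=B-e\cdot\lfloor a\rfloor-\sigma t^{1-r}$, so that $|x|\le C\sigma$. Choose an integer point $w$ in $x\theta/|\theta|^2+\sigma\mathcal B$. Each $\theta_i$ is a fixed integer combination of the $e_j$, so there is $v\in\mathbb Z^R$ with $e\cdot v=\theta\cdot w$ and $|v|\le C|w|$. The integer vector $\beta=\lfloor a\rfloor+v$ satisfies
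$$B-2\sigma t^{1-r}\le e\cdot\beta\le B,\qquad|\beta-a|\le C\sigma t=o(N).$$
Lemmas 3 and 4, together with $t^2/N=t^{1-r}$, give $\beta\in\Sigma$ and
$$F(\beta)\ge G(B)-C\sigma^2t^{1-r}.$$

Thus every value of $G$ on the window is within $C\sigma^2t^{1-r}$ of a value of MaxCred. These values of $G$ fill an interval of length $\Omega(N)$. Hence
$$P(e)\ge cN\,t^{r-1}/\sigma^2=cN^{2-2/(r+1)}/\sigma^2.$$
Let $\varepsilon\to0$, or take $\varepsilon=0$ in the badly approximable case. ∎

**The formats evaluated in [1].** Those experiments use $h_0=1$, $\gamma=(1,1,1,1)$, $\delta=(2,1.5,1,0.5)$ and $e=(1,2.2,5.4,13.7)$. Take $I=[1,100]$. The six numbers $\nu_{jk}$ are approximately $11.4$, $17.6$, $21.6$, $26.9$, $29.9$ and $33.2$, so $e$ is non-resonant. At $\lambda=0.01$, options $1,2,3,4,0$ are uniquely best at $d^{-1/2}=1,\ 0.98,\ 0.94,\ 0.5,\ 0.1$, respectively, so $e$ is full. Of the $\Theta(N^4)$ report vectors, the frontier needs the following numbers.

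| Costs | Size of the frontier |
|---|---|
| exactly as in [1] | $\Theta(N)$ |
| almost every small perturbation | $N^{8/5+o(1)}$ |
| the worst small perturbation | $\Theta(N^{15/8})$ |

### C. Extensions

The proofs also apply to the ordinary knapsack problem.

**Corollary 1.** *Consider $N$ items in $R$ fixed classes, where class $j$ has weight $e_j>0$. Let the profits be independent, with densities on $[0,1]$ bounded by a constant. The following hold with high probability and in expectation.*

*(a) The maximum, over all weight vectors, of the number of Pareto-optimal weight–profit pairs is $O(N^{2-2^{1-R}})$.*

*(b) If each class has $\Omega(N)$ items and the densities are also bounded away from zero, then (a) is tight, and the conclusions of Theorem 3 hold for every Diophantine weight vector.*

*Proof.* The profit of an item plays the role of its distance, and $\Sigma$ becomes a box. Only the sets $S_{0j}$ and $S_{j0}$ occur in Lemma 1, and $g_{0j}$ is the identity function. So there is no turning pair. The proof of Theorem 1 uses only the upper inequality in (1), and it gives (a).

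For (b), each class satisfies (1). Call $p$ $\kappa$-full if $p_j\in[\kappa,1-\kappa]$ for all $j\ge1$. Every weight vector is then full. Changing a price from $p_j$ to $q_j$ switches all the items of class $j$ with profit strictly between the two. This gives the price bound in Lemma 3 and the length of the window in Lemma 4. The rest of those proofs, and the proofs of Theorems 2 and 3, are unchanged. ∎

A short frontier can also be computed quickly, without the discretization used by the dynamic programs of [1].

**Corollary 2.** *For non-resonant costs, the whole frontier can be computed with $O(N^{3-2^{1-R}})$ additions and comparisons, given the numbers $g_j(d_i)$. For almost every cost vector, $N^{3-2/(R+1)+o(1)}$ suffice.*

*Proof.* Use the algorithm of Nemhauser and Ullmann [7]. It obtains the frontier of the first $n$ reporters by merging $R+1$ shifted copies of the previous frontier and deleting dominated pairs, in linear time. Our upper bounds use only the upper inequality in (1) and the fact that there are at most $N$ reporters. They therefore apply to all $N$ intermediate frontiers. ∎

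This solves MaxCred and MinCost for all budgets and targets at once. For fixed $R$, the bound for the flow algorithms in [1] is $O(N^{R+1}\log^2N)$ for a single budget.

Finally, consider the decentralized rule in the renewals problem of [1], in which each reporter maximizes $g_j(d_i)-\lambda e_j$ for a broadcast weight $\lambda$. Fix the event and a tie-breaking rule. Each reporter's spending is monotone in $\lambda$, so the rule reaches at most $RN+1$ frontier points. Under the hypotheses of Theorem 3 with $r\ge2$, this is a vanishing fraction of the frontier.

## V. Related Work

The credibility model, report vectors and the flow formulation are due to Liu et al. [1]. We know of no earlier study of the size of the frontier in that model.

The closest results come from smoothed analysis; see [4] for a survey. Beier and Vöcking [2] proved that knapsack instances with independent profits of bounded density have polynomially many Pareto optima in expectation. Beier, Röglin, Rösner and Vöcking [3] improved the bound to $O(N^2)$. It is tight for unrestricted weights, by a construction in [2] with exponentially growing weights. Theorem 2 borrows from that construction the idea of ordering solutions lexicographically.

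Corollary 1 shows that no fixed number of distinct weights attains the quadratic bound, and determines the exponent for each number. The bounds of [2], [3] do not apply directly to swarms, where one random distance determines all $R$ credibilities of a reporter.

In fixed dimension, Lenstra's algorithm [8] solves mixed-integer programs in polynomial time, which covers MaxCred for a single budget and rational data. De Loera, Hemmecke and Köppe [9] give algorithms to count and enumerate the Pareto optima of integer linear programs in fixed dimension. These works concern computation and do not give the growth rates studied here.

Several of our tools are classical. Taking midpoints within a residue class modulo 2 is the argument behind Doignon's theorem [10]. The covering step in Theorem 3 is a standard transference argument [5]. The scale $N^{1/(R+1)}$ also governs the lattice-free caps in Bárány and Larman's study of the integer hull of a large ball [11]. There the ball is fixed and the direction varies, whereas here the direction is fixed and the level set varies. We have not seen Lemma 2 elsewhere.

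## VI. Conclusions and Future Work

Scattering the reporters reduces the number of optimal trade-offs from as many as $\Theta(N^R)$ to $o(N^2)$, for all non-resonant costs. When every format is in use, the exponent is $2-2/(R+1)$ for almost all costs and $2-2^{1-R}$ for the worst ones.

Three questions remain. For resonant costs we have only a subcubic upper bound, and we do not know the true order. We have not tracked how the constants grow with $R$. Finally, Corollary 2 spends a factor $N$ more than our bounds on the frontier, and it would be useful to remove it.
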